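# Client-Level Private Federated Clustering under Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client usually holds many data points, all of which need protection, and its data need not resemble the population. We study client-level $(\varepsilon,\delta)$-differential privacy when an i.i.d. sample of size $n$ is split adversarially among clients holding at most $s$ points each. Consider Gaussian mixtures in $\mathbb R^d$ with bounded means, covariances at most $I$, weights at least $w$ and separation $\tilde\Omega(w^{-1/2})$. For small $\delta$ and $d$ above a constant, estimating the means to error $\alpha\le1$ takes

$$
\frac ns=\tilde\Theta\left(\frac1w\left(\frac{d}{\alpha^2s}+\frac{d}{\alpha\varepsilon\sqrt s}+\frac{\sqrt d}{\alpha\varepsilon}\right)\right),
$$

where the hidden factors include powers of $\log n$. The upper bound is an efficient federated protocol that recovers the clustering exactly and needs no server data. The lower bound applies to every private algorithm, even one that sees the partition. With $w=1$ and $\alpha\le 1/40$, it extends to every smooth parametric model with subexponential scores.

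The dependence on $\log n$ cannot be removed. For a single Gaussian mean, unit error, balanced clients and $2\le s\le\exp(d^{1/3})$, a trusted curator needs $(d/\sqrt s+\sqrt{d/\log s})/\varepsilon$ clients, and this many suffice, up to powers of $\log(d/\varepsilon\delta)$.

## 1. Introduction

Data on personal devices pose two difficulties for private clustering. All the points on a device belong to one person, so they must be protected together. Devices also differ: one may hold a single cluster, and another only an unusual corner of a cluster.

Scott, Lampert and Saulpic (2025) analyze private federated $k$-means in a model that captures the second difficulty. The pooled data come from a Gaussian mixture and are divided among the clients arbitrarily. Their theorem protects single data points and requires a server-side sample from each component. They study client-level privacy only experimentally.

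Existing theory suggests two very different answers to the client-level question. If each client holds $s$ i.i.d. points, the number of clients needed for privacy falls like $1/\sqrt s$, down to about $\log(1/\delta)/\varepsilon$ (Ghazi et al., 2023). Without that assumption, the standard tool is group privacy, which gives no such saving.

We determine the answer for arbitrary partitions. In standard $d$-parameter models, up to logarithmic factors, the whole $\sqrt s$ saving survives as long as $s\le d$. After that it stops, and about $\sqrt d/(\alpha\varepsilon)$ clients remain necessary.

Our contributions are the following.

- We give a federated protocol for separated Gaussian mixtures whose sample size for estimating the means is optimal up to logarithmic factors. It uses polylogarithmically many noisy sums and no server data (Theorem 3 and Corollary 6).
- We prove a lower bound for every smooth model with subexponential scores (Theorem 5). It holds until the server has a constant fraction of the non-private sample size. It is tight for well-conditioned Gaussian mean and covariance estimation, and for linear and logistic regression with Gaussian covariates (Theorem 7).
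- For a Gaussian mean, we show that the plateau actually declines like $1/\sqrt{\log s}$, for $s$ up to $\exp(d^{1/3})$ (Theorem 8). The algorithm for this regime is inefficient and uses a trusted curator.

## 2. Background

**Arbitrary partitions.** A sample of $n$ points is drawn i.i.d. from a distribution $\mathcal D$. A *partition rule* sees $\mathcal D$ and the sample, and splits the sample into client datasets $P^1,P^2,\dots$ of size at most $s$. The rule may be randomized, but it does not see the algorithm's coins.

The numbers $n\ge s$ are public, and we write $M=n/s$. A partition is *balanced* if every client holds at least $s/4$ points, so that there are between $M$ and $4M$ clients.

**Client-level privacy.** An input is a list of client datasets with at most $n$ points in total. Two inputs are neighbors if one arises from the other by emptying one client. An algorithm $\mathcal A$ is *private* if

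$$\Pr[\mathcal A(P)\in S]\le e^\varepsilon\Pr[\mathcal A(P')\in S]+\delta$$

for all neighbors $P,P'$ and all events $S$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Notation.** A random vector $\psi$ is *$K$-subexponential* if $\mathbb E\exp(|\langle u,\psi\rangle|/K)\le2$ for every unit vector $u$. Given a bound $\Lambda\ge1$ on the means and a failure probability $\beta$, put

$$\ell=C_0\log\frac{2nd\Lambda}{w\beta\delta},$$

where $C_0$ is a large universal constant. In the upper bounds, $\tilde O$ hides fixed powers of $\ell$. Constants $c,C$ may change between occurrences.

## 3. Method

### 3.1 Sum protocols

A *sum protocol* has $T$ rounds. At the start, the clients assign each point independently to a uniformly random round. The points assigned to round $t$ form *batch* $t$.

In round $t$ the server announces a vector-valued query $\phi$ and two numbers $B,K$. Each client sums $\phi(x)$ over its points in batch $t$ and clips the result to norm

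$$H=B\sqrt s+4K\ell s. \tag{1}$$

As in Scott et al., the server receives only the noisy aggregate. The noise is Gaussian, with standard deviation $H\sqrt{5T\log(e/\delta)}/\varepsilon$ in each coordinate.

The number $B$ will bound the length of $\phi(x)$, and $K$ its size in any fixed direction. Typically $B\approx K\sqrt d$, so (1) is much smaller than the worst-case bound $Bs$.

**Theorem 1.** *Every sum protocol is private.*

*Proof.* Fix the assignment of points to rounds. Each aggregate has sensitivity at most $H$. The protocol is therefore $\rho$-zCDP with $\rho=\varepsilon^2/(10\log(e/\delta))$, which implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy (Bun and Steinke, 2016). The first parameter is at most $\varepsilon$. ∎

### 3.2 The clustering protocol

**Sketch.** Step 1 finds a low-dimensional subspace close to all the means. Step 2 finds one rough center per cluster by hashing the projected points. Step 3 refines these centers by Lloyd's steps. The protocol knows $k,w,\Lambda$ and uses

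$$p=\lceil100\ell/w\rceil,\qquad r=3\sqrt{p\ell},\qquad J=\lceil\ell\rceil .$$

**Step 1.** If $d\le p$, set $F=\mathbb R^d$. Otherwise start from $F=\{0\}$, and run the following stage for $L=\Lambda,\Lambda/2,\dots$ while $L\ge\sqrt p$.

1. Let $\Pi$ project onto $F^\perp$. Let $V$ be an orthonormal basis of a uniformly random $p$-dimensional subspace of $\mathbb R^d$.
2. Repeat $J$ times: query $\phi(x)=(\Pi x)(\Pi x)^\top V$ with $B=16L^2\sqrt d$ and $K=CL^2$, and replace $V$ by an orthonormal basis of the column span of the answer.
3. Replace $F$ by $F+\operatorname{span}V$.

**Step 2.** Write $y$ for the projection of a point $x$ onto $F$, and put $b=16r\ell^{3/2}$. A random *bit* of $y$ is the parity of $\lfloor(\langle g,y\rangle+u)/b\rfloor$, where $g\sim N(0,I)$ and $u$ is uniform on $[0,b)$. A *table* uses $h=\lceil\log_2 8k\rceil$ independent bits to divide space into $2^h$ buckets. The server draws $\lceil2\ell\rceil$ tables and gives each bucket the center $\nu=0$.

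It then runs one round for each radius $\rho$, halving from $4r\cdot2^{\lceil\log_2\Lambda\rceil}$ down to $4r$. To each of its buckets, a point contributes $(1,(y-\nu)/\rho)$ if $\|y-\nu\|\le2\rho$, and zero otherwise. Here $B=K=C\sqrt\ell$. From a bucket's noisy answer $(\hat N,\hat S)$, the server updates

$$\nu\leftarrow\nu+\rho\hat S/\hat N. \tag{2}$$

In the last round it makes no update and keeps the centers with $\hat N\ge wn/(8T)$. Among these it selects a maximal set with pairwise distances above $18r$. If this set does not have size $k$, it continues with $k$ arbitrary centers.

**Step 3.** Let $\rho$ halve from the least power of two that is at least $9r$ down to $1$. In each round, a point $x$ contributes $(1,(x-\nu)/\rho)$ to its nearest center $\nu$, with $B=C\sqrt{d\ell}$ and $K=C$. The server applies (2) to every center. The final centers are the output.

## 4. Theoretical analysis

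We scale the data so that the largest directional variance of a component is at most one.

**Definition 2 (Separation).** A mixture $\sum_{i\le k}w_iN(\mu_i,\Sigma_i)$ in $\mathbb R^d$ is *separated* if $\Sigma_i\preceq I$, $w_i\ge w$ and $\|\mu_i\|\le\Lambda$ for all $i$, and

$$\|\mu_i-\mu_j\|\ge500\,\ell^3/\sqrt w\qquad\text{for all }i\ne j.$$

Compared with the condition of Scott et al., this removes a factor $\sqrt k$ and adds logarithmic factors.

**Theorem 3.** *There is a universal constant $c$ with the following property. Let the mixture be separated, let $\alpha\le1$, and suppose that*

$$n\ge\frac{\ell^c}{w}\left(\frac d{\alpha^2}+\frac{d\sqrt s}{\alpha\varepsilon}+\frac{s\sqrt d}{\alpha\varepsilon}\right). \tag{3}$$

*Under every partition rule, with probability at least $1-\beta$, the output satisfies $\|\nu_i-\mu_i\|\le\alpha$ for all $i$ after relabeling, and each of the $n$ points is nearest to the center of its own component. The protocol takes polynomial time and $O(\ell^2)$ rounds. Each client exchanges $\tilde O(d/w)$ numbers per round.*

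The proof is in Appendices A–C. The lower bound does not require Gaussian data.

**Definition 4 (Regular model).** A family $\{P_\theta\}$ indexed by the unit ball of $\mathbb R^D$ is *$K$-regular* if it has positive densities $f_\theta(x)$ that are continuously differentiable in $\theta$, and the score $\nabla_\theta\log f_\theta(X)$ is centered and $K$-subexponential under $P_\theta$.

**Theorem 5.** *For every $K$ there are $c,C>0$ with the following property. Let the model be $K$-regular, $D\ge C$, $\alpha\le1/40$ and $\delta\le\varepsilon/(100\sqrt D)$. Let a private algorithm also receive $m\le cD/\alpha^2$ unprotected samples from $P_\theta$. Suppose that it estimates $\theta$ within $\alpha$ with probability $2/3$, for every $\|\theta\|\le20\alpha$ and every balanced partition rule. Then*

$$n\ge c\left(\frac D{\alpha^2}+\frac{D\sqrt s}{\alpha\varepsilon}+\frac{s\sqrt D}{\alpha\varepsilon\,\lambda_n\log^2(2M)}\right),$$

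*where $\lambda_n=\log2n$. For the family $N(\theta,I)$, $\theta\in\mathbb R^D$, this holds for every $\alpha>0$, with $\lambda_n=\sqrt{\log 2n}$.*

The first two terms already arise for i.i.d. clients. The third is the cost of heterogeneity. Any further server data that are independent of $\theta$ count as part of the algorithm.

To obtain the third term, one would like to give each client an independently perturbed parameter. The pooled distribution would then be a mixture outside the model. We instead place the perturbations on a binary tree so that they cancel in the pool, while each one affects at most three clients (Appendix D).

**Corollary 6.** *Let $d\ge C$ and $\delta\le\varepsilon/(100\sqrt d)$. Consider private algorithms that receive $m$ unprotected samples from the mixture and succeed with probability $2/3$ under every partition rule.*

*(a) Fix a mixture with identity covariances, means at least $100$ apart, and $w_1=w$. Let $\alpha\le1$ and $m\le cd/(w\alpha^2)$. Estimating all means within $\alpha$, for every displacement of $\mu_1$ by at most $20\alpha$, requires (3) with $\ell^c$ replaced by $c/\log^3(2n)$.*

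*(b) Consider the mixtures $\frac12N(0,I)+\frac12N(\theta,I)$ with $\Delta\le\|\theta\|\le4\Delta$. Let $\Delta^2\le cd$ and $m\le cd/\Delta^4$. Finding two centers that mislabel at most a tenth of the population requires*

$$n\ge\frac{c\,(d\sqrt s+s\sqrt d)}{\varepsilon\Delta^2\log^3(2n)}.$$

By (a), Theorem 3 is optimal up to logarithmic factors. By (b), for two equal components at polylogarithmic separation, it remains optimal when only the clustering is wanted.

**Theorem 7.** *Let $K\ge1$. Suppose that a model on the unit ball of $\mathbb R^D$ has an update $g(x,\theta')$ such that, for all $\theta,\theta'$ in the ball, $g(X,\theta')$ is $K$-subexponential under $P_\theta$ and*

$$\|\theta'+\mathbb E_\theta\, g(X,\theta')-\theta\|\le(1-1/K)\|\theta'-\theta\|.$$

*Let $\alpha\le1$, and assume (3) with $d=D$, $w=\Lambda=1$ and $(K\ell)^c$ in place of $\ell^c$. Then a sum protocol with $\lceil K\ell\rceil$ rounds estimates $\theta$ within $\alpha$ with probability $1-\beta$, under every partition rule.*

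The following models meet the hypotheses of Theorems 5 and 7 with $K=O(1)$. Regression covariates are standard Gaussian.

| Model | Update $g$ |
|---|---|
| $N(\theta,I)$ | $x-\theta'$ |
| $N(0,I+\theta/2)$, $\theta$ symmetric, Frobenius norm | $2(xx^\top-I)-\theta'$ |
| Linear regression with $N(0,1)$ noise | $(y-\langle\theta',x\rangle)x$ |
| Logistic regression | $(y-\operatorname{sigmoid}\langle\theta',x\rangle)x$ |

The tail conditions follow from standard bounds for linear and quadratic forms in Gaussians. In the first three rows the expected update is $\theta-\theta'$. In the last, the population Hessian lies between $cI$ and $I/4$ on the unit ball.

The last theorem, proved in Appendix E, shows that the factor $\lambda_n$ in Theorem 5 is real.

**Theorem 8.** *Let $d\ge C$, $\delta\le\varepsilon/(100\sqrt d)$ and $2\le s\le\exp(d^{1/3})$. Consider estimating the mean of $N(\mu,I_d)$ within distance $1$, with probability $2/3$, under every balanced partition rule. For private algorithms with unrestricted computation,*

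$$M\asymp\frac1\varepsilon\left(\frac d{\sqrt s}+\sqrt{\frac d{\log s}}\right)$$

*is necessary and sufficient, up to fixed powers of $\log(d/\varepsilon\delta)$.*

## 5. Related Work

Private learning of separated mixtures has been studied at the level of single points by Kamath et al. (2019), Cohen et al. (2021) and Chen et al. (2023). The last of these allows smaller separation than we do. Scott et al. (2025) give a federated algorithm. We keep their model and their outline of projecting, initializing and refining, which goes back to Kumar and Kannan (2010) and Awasthi and Sheffet (2012).

The $\sqrt s$ saving for client-level privacy is proved by Levy et al. (2021), Ghazi et al. (2023) and Agarwal et al. (2024), for clients with identical or closely related distributions. Cummings et al. (2022) treat heterogeneous Bernoulli clients whose parameters are drawn independently. These results do not cover an adversarial partition. We know of no earlier lower bound that exploits such a partition while keeping the pooled distribution exactly inside a parametric model.

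Several of our tools are borrowed.

- Lemma 9 is a subset-sum bound of the kind in Adamczak et al. (2010). It is closely related to resilience (Steinhardt et al., 2018).
- Step 1 uses the noisy power method (Hardt and Price, 2014; Balcan et al., 2016).
- Step 2 combines hashing (Nissim and Stemmer, 2018) with shrinking clipping radii (Biswas et al., 2020).
- Lemma 13 is a fingerprinting argument (Bun et al., 2014) in the form of a score attack (Cai et al., 2023).
- Lemma 15 is a variant of FriendlyCore (Tsfadia et al., 2022).
- Lemma 16 is a counterpart, for deleted points, of the high-accuracy list decoding of Chen et al. (2025).

## 6. Conclusion

In the models of Theorem 7, arbitrary heterogeneity costs only logarithmic factors until a client holds as many points as the model has parameters. Beyond that point it determines the number of clients needed. For separated Gaussian mixtures, the optimal rate is reached with ordinary noisy aggregation and without server data.

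Several questions remain. We have not optimized logarithmic factors or run experiments. Our bounds use only the largest client size, and a sharp result for very unequal sizes would be useful. We also do not know the rate in Theorem 8 beyond $s=\exp(d^{1/3})$.

## A. Technical preliminaries

### A.1 Standard facts

We use Chernoff, Bernstein and McDiarmid bounds, and the following facts (see Vershynin, 2018).

- **(F1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.
- **(F2)** Let $Y$ be a random $a\times b$ matrix such that $u^\top Yv$ is $K$-subexponential for all unit $u,v$. With probability $1-e^{-\ell}$, the average of $N\ge a+b+\ell$ independent copies is within $CK\sqrt{(a+b+\ell)/N}$ of $\mathbb EY$ in operator norm.
- **(F3)** If $Z$ is an $R$-Lipschitz function of $g\sim N(0,I)$, then $\mathbb Ee^{-Z}\le e^{-\mathbb EZ+R^2/2}$.
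- **(F4)** If $z_1,\dots,z_N$ are pairwise at least $r$ apart, then $\mathbb E\max_i\langle z_i,g\rangle\ge cr\sqrt{\log N}$ (Sudakov).
- **(F5)** With probability $0.99$, the empirical measure of $n$ i.i.d. points in $\mathbb R^d$ is within $C\sqrt{Nd\log(2N)/n}$ of the true measure on every intersection of at most $N$ halfspaces.

### A.2 Clipping is inactive under every partition

**Lemma 9.** *Let $\psi_i$ be at most $n$ independent $K$-subexponential vectors with $\|\psi_i\|\le B$, and let $\eta\le1$. With probability $1-\eta$, every index set $S$ satisfies*

$$\Big\|\sum_{i\in S}\psi_i\Big\|\le B\sqrt{|S|}+2K|S|\log(4n/\eta).$$

*Proof.* Fix $S=\{i_1<\dots<i_t\}$, and let $Z_0=0,Z_1,\dots,Z_t$ be the partial sums. Let $u_j$ be the direction of $Z_{j-1}$, or a fixed unit vector if $Z_{j-1}=0$. Put $Y=\sum_j|\langle u_j,\psi_{i_j}\rangle|$.

Successive conditioning gives $\mathbb Ee^{Y/K}\le2^t$. Hence $Y\le Kt\log(4n/\eta)$ except with probability $(\eta/2n)^t$. Summed over all nonempty $S$, these probabilities total at most $\eta$.

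Let $Z=\max_j\|Z_j\|$. Expanding the squared norms gives $Z^2\le tB^2+2ZY$, so $Z\le B\sqrt t+2Y$. ∎

Call a query *light* if there is an event $E$ of probability at least $1-e^{-\ell}$ such that $\phi(X)\mathbf 1_E$ is $K$-subexponential and has norm at most $B$. Here $X$ is a fresh point, and $E$ may depend on $X$ and its component.

The *unclipped run* uses the same sample and coins as the protocol but omits clipping. It does not depend on the partition. Given the assignment to rounds, each batch is i.i.d. and independent of the query asked of it.

**Lemma 10.** *The probability that all queries of the unclipped run are light, and yet the real run differs from it, is at most $T(n+1)e^{-\ell}$.*

*Proof.* Condition on the assignment to rounds and on the unclipped run before round $t$. Suppose that the query is light. Apply Lemma 9 to $\phi(X)\mathbf 1_E$ with $\eta=e^{-\ell}$. Except with probability $(n+1)e^{-\ell}$, every set of at most $s$ points of the batch has a sum of norm at most $H$. If this holds in all rounds, the two runs agree by induction. ∎

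It therefore suffices to analyze the unclipped run and to check lightness along the way. Put

$$\zeta=\sqrt{\frac d{wn}}+\frac{d\sqrt s+s\sqrt d}{\varepsilon wn}.$$

By (3), $\zeta\le2\alpha\ell^{-c/2}$. The powers of $\ell$ hidden below do not depend on $c$. So for large $c$, every quantity $\tilde O(\zeta)$ below is at most $\alpha/(1000J)$.

All our queries have $B=\tilde O(K\sqrt d)$. Their noise therefore has standard deviation

$$\tilde O\big(K\zeta wn/\sqrt d\big). \tag{4}$$

In Appendices B and C, each probabilistic estimate fails with probability $O(e^{-\ell})$, and there are $(nd\ell/w)^{O(1)}$ estimates. Together with Lemma 10, the total failure probability is at most $\beta$ when $C_0$ is large. We use this without further mention. In particular, every batch has at least $n/(2T)$ points, including at least $wn/(4T)$ from each component.

## B. Part 1: Finding rough centers

### B.1 The subspace

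**Lemma 11.** *All queries of Step 1 are light. At its end, $\dim F\le p\ell$ and $\operatorname{dist}(\mu_i,F)\le\sqrt p$ for all $i$.*

*Proof.* Assume $d>p$. There are at most $\ell$ stages, which gives the dimension bound. It suffices to show that a stage starting with $\operatorname{dist}(\mu_i,F)\le L$ for all $i$ ends with all distances at most $L/2$.

For a point from component $i$, write $\Pi x=\tilde\mu_i+z$, where $\tilde\mu_i=\Pi\mu_i$ has norm at most $L$.

**Lightness.** Let $E$ be the event that $\|z\|\le3\sqrt d$ and $\|V^\top z\|\le3\sqrt p$. On $E$ we have $\|V^\top\Pi x\|\le4L$, so $\|\phi(x)\|_F\le16L^2\sqrt d$. For $\|W\|_F=1$ we also have

$$|\langle W,\phi(x)\rangle|\le4L\,(L+\|W^\top z\|).$$

Since $\mathbb E\exp(\|W^\top z\|^2/4)\le\sqrt2$, the choice $K=CL^2$ is valid.

**The population matrix.** Let $A=\mathbb E(\Pi x)(\Pi x)^\top$. It equals $\sum_iw_i\tilde\mu_i\tilde\mu_i^\top$ plus a matrix between $0$ and $I$. Put $\lambda=wL^2/64>1$.

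Let $U$ be the span of the eigenvectors of $A$ with eigenvalue at least $\lambda$, and let $U'$ be the span of those with eigenvalue at least $4\lambda$. Then $\dim U\le k\le p/4$. Since $A\succeq w\tilde\mu_i\tilde\mu_i^\top$,

$$\operatorname{dist}(\tilde\mu_i,U')\le\sqrt{4\lambda/w}=L/4. \tag{5}$$

**The error in one round.** Divide the answer by the batch size $N$, which does not change its span, and write the result as $AV+Y$. Let $P_U$ project onto $U$. We claim that, for some $\eta=\tilde O(\zeta)$,

$$\|Y\|\le\eta\lambda,\qquad\|P_UY\|\le\eta\lambda\sqrt{p/d}. \tag{6}$$

There are three contributions to $Y$.

1. The privacy noise satisfies (6) by (4) and (F1).
2. By McDiarmid's inequality, the batch average of $\tilde\mu_i\tilde\mu_i^\top$ is within $CL^2\sqrt{\ell/N}$ of its mean in Frobenius norm. This is $\tilde O(\zeta\lambda\sqrt{p/d})$ because $wp\ge1$.
3. The remaining term $\tilde\mu_iz^\top+z\tilde\mu_i^\top+zz^\top$ has $O(L)$-subexponential bilinear forms. By (F2), it contributes $CL\sqrt{d/N}$ and $CL\sqrt{p/N}$ to the two norms. These satisfy (6) because $L\ge w^{-1/2}$.

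**The iterates keep their overlap with $U$.** Let $\mathcal V_t$ be the span after $t$ rounds, and put $\tilde Y=YV^\top$. Then $\mathcal V_{t+1}=(A+\tilde Y)\mathcal V_t$.

The *lift* of $a\in U$ is the shortest $z\in\mathcal V_t$ with $P_Uz=a$. When lifts exist, they depend linearly on $a$. We show that for $t\le J$ they exist and satisfy

$$\|z-a\|\le\kappa_t\|a\|,\qquad\kappa_t=12(1+1/J)^t\sqrt{d/p}\le36\sqrt{d/p}. \tag{7}$$

The space $\mathcal V_0$ is the range of a $d\times p$ Gaussian matrix. By (F1), this matrix has norm at most $3\sqrt d$, and its projection to $U$ has least singular value at least $\sqrt p/4$. This gives (7) for $t=0$.

Now let $z$ be the lift of a unit vector $a\in U$ at time $t$, so that $\|z\|\le2\kappa_t$. Put $z'=(A+\tilde Y)z$. By (6),

$$\|P_Uz'\|\ge\lambda(1-72\eta),\qquad\|z'-P_Uz'\|\le\lambda\kappa_t(1+2\eta).$$

The linear map $a\mapsto P_Uz'$ is injective, so it maps $U$ onto itself. Since $\eta\le1/(1000J)$, (7) follows at time $t+1$.

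**The iterates converge to $U'$.** Let $e_t$ be the largest value of $\|z-a\|$ over unit vectors $a\in U'$ with lift $z\in\mathcal V_t$.

Given such an $a$, the vector $4\lambda A^{-1}a\in U'$ has norm at most one, where the inverse is taken on $U'$. Let $z$ be the lift of this vector, and put $z'=(A+\tilde Y)z/(4\lambda)$. Then

$$\|P_Uz'-a\|\le\tfrac\eta4\sqrt{p/d}\,(1+e_t),\qquad\|z'-P_Uz'\|\le\tfrac14e_t+\tfrac\eta4(1+e_t).$$

Subtract from $z'$ the lift of $P_Uz'-a$ at time $t+1$. By (7),

$$e_{t+1}\le e_t/4+10\eta(1+e_t)\le e_t/2+1/16.$$

Since $e_0\le12\sqrt d$, we get $e_J\le1/4$. Together with (5), this gives $\operatorname{dist}(\tilde\mu_i,\mathcal V_J)\le L/2$. Finally $\mu_i-\tilde\mu_i\in F$, so $\operatorname{dist}(\mu_i,F+\mathcal V_J)\le L/2$. ∎

### B.2 One center per cluster

**Lemma 12.** *All queries of Step 2 are light. It returns $k$ centers, one within $9r$ of each mean.*

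*Proof.* The queries always have norm $O(\sqrt\ell)$, so they are light.

By Lemma 11 and (F1), each point of component $i$ used in this step satisfies $\|y-\mu_i\|\le r$. Hence $|\langle g,y-\mu_i\rangle|\le2r\sqrt\ell$ for every vector $g$ in the tables.

Call a bit *safe* for $i$ if $\langle g,\mu_i\rangle+u$ is farther than $2r\sqrt\ell$ from $b\mathbb Z$. A safe bit takes the same value on $\mu_i$ and on all these points. A bit is unsafe with probability at most $1/(4\ell)$.

For $j\ne i$, the variable $t=\langle g,\mu_i-\mu_j\rangle/b$ is centered Gaussian with variance at least $\ell$. Given $t$, the bits of the two means differ with probability

$$\operatorname{dist}(t,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{q\ge1\text{ odd}}\frac{\cos\pi qt}{q^2}.$$

They therefore agree with probability at most $(1+e^{-\ell})/2$. The probability that a table has no bit that is both safe for $j$ and different on the two means is at most

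$$\left(\frac{1+e^{-\ell}}2+\frac1{4\ell}\right)^h\le2\cdot2^{-h}\le\frac1{4k}.$$

So, with probability at least $1/2$, a table has such a bit for every $j\ne i$ and all its bits are safe for $i$. Such a table has a bucket containing exactly the points of component $i$. Among $\lceil2\ell\rceil$ tables, every component obtains such a bucket.

For this bucket, we show by induction that $\|\nu-\mu_i\|\le\rho$. This holds initially. Whenever it holds, all points of the component in the batch contribute, and their average is within $r$ of $\mu_i$. By (4), the noise moves the update (2) by $\tilde O(\zeta\rho)\le\rho/4$. The new error is at most $r+\rho/4\le\rho/2$.

By (4), all count errors are below $wn/(8T)$. The center of this bucket is therefore kept. Conversely, every kept center has a projected point within $8r$, so it lies within $9r$ of a mean. The means are more than $36r$ apart, so the final selection retains exactly one center for each. ∎

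## C. Part 2: Refining the estimates

**Proof of Theorem 3.** Let $\Delta$ be the least distance between two means. Suppose that a round of Step 3 starts with $\|\nu_i-\mu_i\|\le\rho$ for all $i$. By Lemma 12 the first round does, and $\rho\le18r\le\Delta/10$ throughout.

A fresh point $x=\mu_i+z$ can be assigned to $\nu_j\ne\nu_i$ only if $z$ has a component of at least $0.3\Delta$ in the direction of $\nu_j-\nu_i$. So with probability $1-e^{-\ell}$, the point is assigned correctly and $\|z\|=O(\sqrt{d\ell})$. On that event, its only nonzero block is $(1,(\mu_i-\nu_i+z)/\rho)$. The query is therefore light.

Let $\bar x_i$ be the batch average of component $i$. Let $(\xi_i,G_i)$ be the noise in its count and its sum. The update equals

$$\nu_i^{\rm new}=\bar x_i+\frac{\rho G_i-\xi_i(\bar x_i-\nu_i)}{\hat N_i}. \tag{8}$$

We have $\|\bar x_i-\mu_i\|=\tilde O(\zeta)$. By (4), $\|G_i\|/\hat N_i=\tilde O(\zeta)$ and $|\xi_i|/\hat N_i=\tilde O(\zeta/\sqrt d)$. The new error is thus $\tilde O(\zeta\rho)\le\alpha\rho/2$. This continues the induction, and the last round gives error at most $\alpha$.

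It remains to classify the sample points, on which the centers depend. Let $x=\mu_a+z$ be any of them, and consider (8) in the last round.

- The point's own contribution to $\langle z,\bar x_i-\mu_i\rangle$, if any, is at most $4T\|z\|^2/(wn)=\tilde O(\zeta^2)$.
- Given the component labels, the rest of $\bar x_i-\mu_i$ is independent of $z$, and so is $G_i$. These terms contribute $\tilde O(\zeta)$.
- The last term of (8) contributes $\|z\|\cdot\tilde O(\zeta/\sqrt d)=\tilde O(\zeta)$.

Hence the final centers satisfy $|\langle z,\nu_i-\mu_i\rangle|\le1$ for every $i$. For $i\ne a$, put $t=\|\mu_i-\mu_a\|\ge\Delta$. Since $|\langle z,\mu_i-\mu_a\rangle|\le2t\sqrt\ell$,

$$\|x-\nu_i\|^2-\|x-\nu_a\|^2\ge(t-1)^2-1-4t\sqrt\ell-4>0.$$

Lemma 10 transfers these conclusions to the real run. The bounds on rounds, time and communication follow from the description of the protocol. ∎

**Proof of Theorem 7.** Start at $\theta_0=0$ and take $T=\lceil K\ell\rceil$. In each round, query $g(\cdot,\theta_t)$, add $T/n$ times the answer to $\theta_t$, and project onto the unit ball. Bounding the coordinates separately shows that the query is light with $B=2K\ell\sqrt d$.

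Let $\tilde O$ also hide fixed powers of $K$. The batch sizes are $(1+\tilde O(n^{-1/2}))\,n/T$. By (F2) and (4), each step of the unclipped run is within $\tilde O(\zeta)$ of $\mathbb E_\theta\, g(X,\theta_t)$. Hence

$$\|\theta_{t+1}-\theta\|\le(1-1/K)\|\theta_t-\theta\|+\tilde O(\zeta).$$

The final error is at most $e^{-\ell}+\tilde O(\zeta)\le\alpha$, and Lemma 10 applies. ∎

## D. Lower bounds

Constants in this appendix may depend on $K$. We first extend a regular model to all of $\mathbb R^D$. To do so, compose it with a smooth $1$-Lipschitz map into the unit ball that fixes the ball of radius $1/2$. Regularity is preserved. The family $N(\theta,I)$ needs no extension.

Fix $R,\gamma>0$, draw $\theta\sim N(0,R^2I/D)$, and put $\Gamma=\gamma D/R^2$. A unit vector $u$ *succeeds* if $|\langle u,\theta\rangle|\ge\gamma$. We assume $\delta\le\varepsilon/(100\sqrt D)$ throughout.

### D.1 Tracing records of unequal precision

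**Lemma 13.** *Given $\theta$, let $W_0,W_1,\dots$ be finitely many independent variables with positive densities that are continuously differentiable in $\theta$. Suppose that their scores $S_a$ are centered, with covariance at most $b_a^2I$.*

*Let a unit vector $u$ be generated from these variables alone, by a mechanism that is $(6\varepsilon,C\delta)$-private under replacement of any one $W_a$ with $a\ge1$. If $u$ succeeds with probability at least $1/10$, then*

$$\Gamma\le C\Big(\frac1\gamma+b_0\sqrt D+\varepsilon\sum_{a\ge1}b_a\Big).$$

*Proof.* Put $\chi=\tanh(\langle u,\theta\rangle/\gamma)$. For fixed $u$, the vector field $\theta\mapsto\chi u$ is bounded and has divergence between $0$ and $1/\gamma$. The joint density of $\theta$ and the $W_a$ has an integrable gradient in $\theta$. Integration by parts gives

$$\frac D{R^2}\,\mathbb E[\chi\langle u,\theta\rangle]\le\frac1\gamma+\sum_{a\ge0}\mathbb E[\chi\langle u,S_a\rangle].$$

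Since $\chi\langle u,\theta\rangle\ge0$ always, the left side is at least $\Gamma\tanh(1)/10$. The term $a=0$ is at most $\mathbb E\|S_0\|\le b_0\sqrt D$.

For $a\ge1$, replace $W_a$ by an independent copy given $\theta$, and let $u',\chi'$ be the resulting values. Given $\theta$, they are independent of $S_a$. So $Z'=\chi'\langle u',S_a\rangle$ satisfies $\mathbb EZ'=0$ and $\mathbb E|Z'|\le b_a$.

Now condition on $\theta$, on all the variables and on the copy. Then $\chi\langle u,S_a\rangle$ is a function of $u$ bounded by $\|S_a\|$. Applying privacy to its positive and negative parts, and averaging, gives

$$\mathbb E[\chi\langle u,S_a\rangle]\le(e^{6\varepsilon}-1)\,b_a+C\delta\sqrt D\,b_a\le C\varepsilon b_a.\qquad∎$$

### D.2 A partition built on a tree

**Proposition 14.** *Assume $\gamma\Gamma\ge C$ and $m\le c\Gamma^2/D$. Suppose that a private algorithm with $m$ unprotected samples succeeds with probability at least $1/2$ under every partition rule. Then $n>s$ and*

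$$\Gamma\le C\min\Big\{\sqrt{nD},\ \ \varepsilon M\sqrt s,\ \ \varepsilon M\sqrt D\,\lambda_n\log^2(2M)\Big\}.$$

*Here we do not assume $n\ge s$ in advance. When $n\ge s$, only balanced rules are used.*

*Proof.* Unless stated otherwise, $W_0$ is the unprotected sample, so $b_0=O(\sqrt m)$. By assumption, the terms $1/\gamma$ and $b_0\sqrt D$ in Lemma 13 can be absorbed into its left side.

If $n\le s$, give all points to one client. After that client is emptied, the success probability is at least $(1/2-\delta)/e>1/10$. This contradicts Lemma 13.

Now split the sample by index into $\lceil M\rceil$ nearly equal blocks. Placing all the data in $W_0$ gives the first bound. Taking the blocks as $W_1,W_2,\dots$, with $b_a=O(\sqrt s)$, gives the second. The second bound implies the third when $s\le C\log2M$, so assume that $s$ is larger.

**Client distributions.** Arrange $M'=\lceil2M\rceil$ clients as the nodes of a binary tree of depth at most $\log_2M'$. Let $N_a$ be the number of nodes in the subtree of $a$. Then $\sum_aN_a\le M'(1+\log_2M')$.

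With independent standard Gaussian vectors $g_a$ and a small constant $c_1$, set

$$v_a=\theta+\sigma_ag_a,\qquad\sigma_a=\frac{c_1}{N_a\,\lambda_n\sqrt{D\log2M}}.$$

Let $v_a^+$ be the vector at the parent of $a$. At the root, let $v_a^+=\theta$. Define

$$q_a=N_af_{v_a^+}-(N_a-1)f_{v_a}.$$

Each $q_a$ integrates to one. The subtrees of the children of $a$ have $N_a-1$ nodes in total, so every $f_{v_a}$ cancels in the sum:

$$\sum_aq_a=M'f_\theta. \tag{9}$$

**Near positivity.** With probability $0.99$, all $\|g_a\|\le C\sqrt{D\log2M}$. The value $\sigma_a$ decreases towards the root. So on this event, $e=v_a^+-v_a$ satisfies $N_a\|e\|\le Cc_1/\lambda_n$.

Put $v(t)=v_a+te$. Differentiating $(N_a-1+t)f_{v(t)}$ in $t$ shows that

$$q_a=\int_0^1f_{v(t)}\Big(1+(N_a-1+t)\langle e,\nabla\log f_{v(t)}\rangle\Big)\,dt.$$

The mass of the negative part of $q_a$ is therefore at most

$$\sup_t\ \mathbb E_{v(t)}\Big(N_a|\langle e,\nabla\log f_{v(t)}\rangle|-1\Big)_+\le\frac1{100n},$$

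provided $c_1$ is small. This uses subexponential tails when $\lambda_n=\log2n$, and Gaussian tails when $\lambda_n=\sqrt{\log2n}$.

Let $Q_a$ be the positive part of $q_a$, normalized to a density. By (9), on the event above, the average of the $Q_a$ is within $1/(100n)$ of $P_\theta$ in total variation.

**The partition rule.** The rule draws the vectors $v_a$. It then sends each point $x$ independently to client $a$ with probability $Q_a(x)/\sum_bQ_b(x)$. If some client size falls outside $[s/4,s]$, it uses the index blocks instead.

Compare this with an auxiliary experiment. There, each of the $n$ indices chooses a uniformly random client $a$ and then draws its point from $Q_a$.

On the event above, the pooled samples of the two experiments are within $0.01$ in total variation. Given the points, the auxiliary assignment follows exactly the probabilities used by the rule. The auxiliary client sizes have mean in $[s/3,s/2]$, so with probability $0.99$ they all lie in $[s/4,s]$. The algorithm therefore succeeds in the auxiliary experiment with probability at least $0.47$.

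**Tracing.** Empty the root client in the auxiliary experiment. By privacy, the success probability is still at least $(0.47-\delta)/e>1/10$.

The remaining input is generated from the $v_a$ without further use of $\theta$. Changing one $v_a$ changes the distributions of at most three clients, namely $a$ and its children. Couple the assignment and all other clients identically. The two inputs are then at most six neighboring steps apart, so the output is $(6\varepsilon,C\delta)$-private in each $v_a$.

Apply Lemma 13 with $W_a=v_a$ and $b_a=1/\sigma_a$. It gives

$$\Gamma\le C\varepsilon\,\lambda_n\sqrt{D\log2M}\sum_aN_a\le C\varepsilon M\sqrt D\,\lambda_n\log^2(2M).\qquad∎$$

### D.3 Consequences

**Proof of Theorem 5.** Take $R=10\alpha$ and $\gamma=\alpha$, so that $\Gamma=D/(100\alpha)$. For large $D$, we have $5\alpha\le\|\theta\|\le20\alpha$ with probability $0.99$. In that case, if $\|\hat\theta-\theta\|\le\alpha$, the vector $u=\hat\theta/\|\hat\theta\|$ satisfies $\langle u,\theta\rangle\ge\|\theta\|-2\alpha\ge\gamma$. Proposition 14 gives the three terms. ∎

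**Proof of Corollary 6.** In both parts, one component is $N(\theta,I)$ after a translation, and the others are known. Let $w$ be the weight of that component.

In (a), the output center nearest to the original position of $\mu_1$ estimates $\theta$ within $\alpha$. Define $u,R,\gamma$ as in the previous proof.

In (b), take $R=2\Delta$ and $\gamma=1$, and let $u$ be the direction between the two centers. An error rate of at most $1/10$ forces $N(0,1)$ and $N(\langle u,\theta\rangle,1)$ to be at least $0.8$ apart in total variation. Hence $|\langle u,\theta\rangle|\ge1$.

In either case, $u$ succeeds with probability at least $0.66$ under every rule. The unprotected sample can be simulated from $\lfloor100wm\rfloor$ draws of $N(\theta,I)$, except with probability $0.01$.

Condition on the number $n_1$ of protected points from the unknown component. Simulate the other protected points and give them to separate clients. This yields a private algorithm for $n_1$ points from $N(\theta,I)$.

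Suppose that for every $n_1\le\min(n,100wn)$, some rule held this algorithm's success probability below $1/2$. A rule for the mixture could draw the component labels from their conditional law given the sample, and then apply the rule for that $n_1$. By Markov's inequality, the overall success probability would be at most $0.52$, a contradiction. So Proposition 14 applies to some $n_1\le\min(n,100wn)$, and both claims follow. ∎

## E. Very large clients

The algorithm for Theorem 8 first releases a noisy pooled mean. Each client then uses this release to choose from a list of candidate means computed from its own data. Finally, the chosen candidates are averaged privately.

### E.1 Private averaging

**Lemma 15.** *Let $M\ge C\log(1/\delta)/\varepsilon$ and $\rho>0$. Let each client compute a vector $z_j$ from its own data. There is a private algorithm with the following property. If the clients hold $n$ points, at most $s$ each, and the $z_j$ have diameter at most $\rho$, then with probability $0.99$ it outputs*

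$$\sum_j\frac{|P^j|}n z_j+\tau g,\qquad\tau=\frac{C\rho\sqrt{\log(2/\delta)}}{\varepsilon M},$$

*where $g$ is an independent standard Gaussian vector.*

*Proof.* Give client $j$ the weight $a_j=\min(|P^j|,s)/s$. The weights total at most $M$. Let $t_j$ be the total weight of the clients whose vectors are within $\rho$ of $z_j$, and put $b_j=a_j(4t_j/M-3)_+$.

Abort if $\sum_jb_j+\operatorname{Lap}(10/\varepsilon)<3M/4$. Otherwise release the $b$-weighted mean of the $z_j$ plus $\tau g$. Under the stated conditions $b_j=a_j$ and $\sum_jb_j=M$, which gives the claimed output.

For privacy, note that emptying one client can only decrease the $b_j$, and by at most $5$ in total. Any two vectors with $b_j>0$ are within $\rho$ of a common third vector, and so within $2\rho$ of each other.

If $\sum_j b_j\ge M/2$ on both neighboring inputs, the weighted means therefore differ by at most $20\rho/M$. The Laplace and Gaussian mechanisms then give privacy. Otherwise both sums are below $M/2+5$. Each run then aborts with probability at least $1-\delta$, and the decision to abort is $\varepsilon/2$-private. ∎

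### E.2 A large client can list the possible means

Fix an integer $N\ge2$. Call $z\in\mathbb R^d$ *plausible* for client $j$ if

$$\frac{|P^j\cap S|}n\le \Pr_{X\sim N(z,I)}[X\in S]+\frac1{8MN}$$

for every intersection $S$ of at most $N$ halfspaces.

**Lemma 16.** *If $|P^j|\ge s/4$, there are no $N$ plausible points with pairwise distances at least $C\log(8M)/\sqrt{\log N}$.*

*Proof.* Let $z_1,\dots,z_t$ be distinct plausible points with $t\le N$, and let $f_i$ be the density of $N(z_i,I)$. Let $S_i$ be the set where $f_i$ is smallest among these densities. Each $S_i$ is an intersection of fewer than $N$ halfspaces. These sets cover $\mathbb R^d$ and overlap in null sets.

Sum the plausibility condition for $z_i$ and $S_i$ over $i$. Since $|P^j|/n\ge1/(4M)$, we obtain

$$\int\min_if_i\ge\frac1{8M}. \tag{10}$$

For $t=2$, the left side is at most $\int\sqrt{f_1f_2}=e^{-\|z_1-z_2\|^2/8}$. So any two plausible points have squared distance at most $8\log8M$.

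For $t=N$, put $Z=\max_i\langle z_1-z_i,g\rangle$ with $g\sim N(0,I)$. Writing each $f_i$ relative to $f_1$ and using (F3),

$$\int\min_if_i\le\mathbb Ee^{-Z}\le\exp(-\mathbb EZ+4\log8M).$$

By (10), $\mathbb EZ\le5\log8M$. Now (F4) bounds the least pairwise distance. ∎

### E.3 Proof of Theorem 8

Put $\ell_0=\log(d/\varepsilon\delta)$.

**Necessity.** We may assume $M\le d/\varepsilon$, so that $\log2M=O(\ell_0)$. Apply Theorem 5 with $\alpha=1$ and $\lambda_n^2=\log s+\log2M=O(\ell_0\log s)$.

**The first release.** Suppose that $M\ge\ell_0^c\,(d/\sqrt s+\sqrt{d/\log s})/\varepsilon$ for a large constant $c$. We use Lemma 15 at most twice, each time with half the privacy budget.

For each $t\in[s/4,s]$, the sample has at most $(4eM)^t$ subsets of size $t$. By (F1) and a union bound, with probability $0.99$ every client mean is within $C(\sqrt{d/s}+\sqrt{\log2M})$ of $\mu$. Lemma 15, applied to the client means, then releases $y=\bar x+\tau g$, where $\bar x$ is the pooled mean.

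For a suitable constant $c_2$, if $M\ge\ell_0^{c_2}(d/\sqrt s+\sqrt d)/\varepsilon$, then $\|y-\mu\|\le1$ with probability $0.9$, and we are done.

Otherwise, comparing the two bounds on $M$ shows that $\log M=O(\ell_0)$ and $\log s\ge\ell_0^{2(c-c_2)}$. In particular, $s$ exceeds any fixed power of $Md$ that we need, and $\tau=O(\ell_0/(\varepsilon M))$.

**The lists.** Take $N=\lceil s^{1/8}\rceil$ and $r_0=C\ell_0/\sqrt{\log s}$. With probability $0.98$, we have $\|\bar x-\mu\|\le r_0$ and, by (F5), $\mu$ is plausible for every client.

Each client chooses a maximal $r_0$-separated set of its plausible points, independently of $g$. By Lemma 16, this list has fewer than $N$ elements. One of them, $z_j^*$, is within $r_0$ of $\mu$. On inputs where no such nonempty list exists, the client uses the list $\{0\}$.

Let $z_j$ be the list element nearest to $y$. Then

$$\|z_j-\bar x\|^2\le4r_0^2+2\tau\langle g,z_j-z_j^*\rangle.$$

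There are at most $4MN$ list elements in total. So with probability $0.99$, the last inner product is at most $C\|z_j-z_j^*\|\sqrt{\log s}$ for all $j$. It follows that $\|z_j-\mu\|=O(r_0+\tau\sqrt{\log s})$.

Since $\varepsilon M\ge\sqrt{d/\log s}$ and $\log s\le d^{1/3}$,

$$\tau\sqrt{\log s}=O\big(\ell_0\log s/\sqrt d\big)=O(r_0).$$

**The second release.** All the $z_j$ are now within $O(r_0)$ of $\mu$. Apply Lemma 15 to them. With probability $0.98$, the error is

$$O\Big(r_0+\frac{r_0\sqrt{d\ell_0}}{\varepsilon M}\Big)=O\big(\ell_0^{\,1+c_2-c}+\ell_0^{\,3/2-c}\big)\le1$$

for large $c$. The failure probabilities sum to less than $1/3$, and privacy follows by composition. ∎
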